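# On the complexity of finding a second repair for data-graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Under positive Reg-GXPath constraints, a superset repair of a data-graph can be found in polynomial time when the constraints are fixed or the set of data values is finite. We determine how far this extends to finding several repairs. Repairs are counted up to renaming of the added nodes and of the data values that occur neither in the database nor in the constraints.

When the constraints are part of the input, the existence of a second repair is undecidable. This holds over fixed finite alphabets, for a fixed one-node database with a fixed four-node first repair. If data values may not be renamed, we obtain undecidability for the third repair. For every fixed set of positive constraints and every fixed $k$, in contrast, the first $k$ repairs can be listed in polynomial time, although the algorithm cannot be obtained effectively from the constraints. For one fixed set of positive constraints, replacing $k$ by any unbounded computable function of the number of nodes makes the problem undecidable again. For positive node expressions over finitely many data values, the problem is decidable.

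## 1 Introduction

A graph database that violates its integrity constraints can often be corrected in more than one way. The minimal corrections are called *repairs* (Arenas, Bertossi, & Chomicki, 1999). Before applying one, a user will want to know whether there was a choice. A unique repair can be applied automatically, while several repairs call for a decision.

Abriola, Cifuentes, Martínez, Pardal, and Pin (2023a) studied repairs of *data-graphs*, whose nodes carry data values, under constraints written in the navigational language Reg-GXPath (Libkin, Martens, & Vrgoč, 2016). For *superset* repairs, which only add nodes and edges, they found that negation is decisive. With negation, the existence of a repair is undecidable. Without it, a repair can be computed in polynomial time, provided that the constraints are fixed or there are finitely many data values. Their algorithm rests on two facts: added nodes with equal values can be merged, and two new data values always suffice.

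Merging yields one repair, but it hides the others. Take a database with a single node, Ana, and require that everybody except directors report to a director. There is one repair, which adds a director and an edge. Now require that everybody report to somebody. Ana may report to herself, or she may start a chain of new managers, of any length, that ends in a cycle. There are infinitely many repairs.

We ask whether an algorithm can tell such situations apart, and how many repairs it can produce. For positive constraints, with repairs counted up to renaming of new nodes and fresh values, our contributions are as follows. The lower bounds use at most 25 edge labels and 4 data values.

- With the constraints in the input, it is undecidable whether a fixed one-node data-graph has exactly one repair or infinitely many (Theorem 5). The first repair is the same in every instance, while the size of the second has no computable bound.
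- For fixed constraints and fixed $k$, one can list $k$ repairs, or all of them if there are fewer, in polynomial time (Theorem 8). The proof is not constructive, and by the previous result it cannot be made so.
- For a suitable fixed set of constraints, the problem becomes undecidable when $k$ is any unbounded computable function of the number of nodes (Theorem 9).
- For node expressions and finitely many data values, there is an algorithm that lists all repairs and stops if their number is finite (Theorem 11).

Section 2 fixes the notation. Section 3 proves the four results. Section 4 compares them with earlier work, and Section 5 summarizes them.

## 2 Definitions

We use the model of Abriola et al. (2023a). Let $\Sigma_e$ be a finite set of edge labels, and let the set $\Sigma_n$ of data values be finite or $\mathbb N$. A *data-graph* $G$ has a finite set $V_G$ of nodes, a set of directed edges labeled in $\Sigma_e$, and a value $D_G(x)\in\Sigma_n$ for each node $x$. Loops are allowed, as are parallel edges with different labels.

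The *positive* path and node expressions are

$$\alpha,\beta ::= \epsilon \mid \_ \mid a \mid a^- \mid [\varphi] \mid \alpha\beta \mid \alpha\cup\beta \mid \alpha\cap\beta \mid \alpha^* \mid \alpha^{n,m},$$

$$\varphi,\psi ::= d^= \mid d^{\neq} \mid \varphi\wedge\psi \mid \varphi\vee\psi \mid \langle\alpha\rangle \mid \langle\alpha=\beta\rangle \mid \langle\alpha\neq\beta\rangle,$$

where $a\in\Sigma_e$ and $d\in\Sigma_n$.

Path expressions denote binary relations. In order, these are the identity, the edges with any label, the $a$-edges, their inverses, the identity restricted to $\varphi$, composition, union, intersection, reflexive transitive closure, and the union of the powers from $n$ to $m$. Composition binds more tightly than $\cap$ and $\cup$.

Node expressions denote sets of nodes. The tests $d^=$ and $d^{\neq}$ compare the value of a node with $d$. A node satisfies $\langle\alpha\rangle$ if it has an $\alpha$-successor. It satisfies $\langle\alpha=\beta\rangle$ (respectively, $\langle\alpha\neq\beta\rangle$) if it has an $\alpha$-successor and a $\beta$-successor with equal (respectively, different) values. Expressions can be evaluated in polynomial time (Libkin et al., 2016).

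**Consistency.** Throughout, $R$ is a finite set of positive expressions, and $\Sigma_n^R$ is the set of values it mentions. A data-graph $H$ is *consistent*, written $H\models R$, if each node expression of $R$ holds at every node and each path expression of $R$ holds at every ordered pair of nodes.

A *homomorphism* $\phi:H\to H'$ is a map on nodes that preserves labeled edges and satisfies $D_{H'}\circ\phi=\sigma\circ D_H$. Here $\sigma$ is an injective map, defined on $\Sigma_n^R$ and the values of $H$, that fixes $\Sigma_n^R$ pointwise. The next lemma combines the monotonicity and contraction properties of Abriola et al. (2023a). Its proof is in the Appendix.

**Lemma 1.** *Homomorphisms preserve every positive expression whose values lie in $\Sigma_n^R$. Consequently, if $H\models R$ and every pair of nodes of $H'$ lies in the image of some homomorphism $H\to H'$, then $H'\models R$.*

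**Repairs.** We call $H$ a *superset* of $G$ if it is obtained from $G$ by adding nodes and edges. The nodes of $V_H\setminus V_G$ are *new*. A *repair* of $G$ is an inclusion-minimal consistent superset of $G$. A value is *fresh* if it occurs neither in $G$ nor in $R$.

The names of new nodes carry no information, and neither does the choice of fresh values. We therefore identify repairs that differ only in these respects.

**Definition 2.** Two supersets of $G$ are *equivalent*, or *copies* of each other, if one is obtained from the other by renaming the new nodes and permuting the fresh values. We write $\#(G,R)\in\mathbb N\cup\{\infty\}$ for the number of repairs up to equivalence.

Corollary 7 covers the convention in which only nodes may be renamed.

**Observation 3.** *Let $H_1,\dots,H_j$ be repairs of $G$. There is a repair equivalent to none of them if and only if some consistent superset of $G$ contains no copy of any $H_i$.*

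Indeed, every consistent superset contains a repair, and a repair containing a copy of $H_i$ equals that copy by minimality.

## 3 Computing several repairs

We study the following problem.

> **Problem:** $k$-SUPERSET-REPAIRS
>
> **Input:** A data-graph $G$ and a set $R$ of positive expressions.
>
> **Output:** Is $\#(G,R)\geq k$?

Both lower bounds start from periodic tilings. A *domino system* $T$ consists of tiles $1,\dots,m$ and two binary relations $C_h,C_v$ on them. A *periodic solution* is a map $\tau:\mathbb Z_N^2\to\{1,\dots,m\}$, for some $N\geq1$, such that

$$(\tau(i,j),\tau(i+1,j))\in C_h \quad\text{and}\quad (\tau(i,j),\tau(i,j+1))\in C_v \qquad\text{for all } i,j.$$

The existence of a periodic solution is undecidable (Gurevich & Koryakov, 1972). If one exists, then $N$ can be taken arbitrarily large.

To obtain a periodic solution, it suffices to find a *finite grid*. This is a finite nonempty set $X$ with commuting maps $h,v:X\to X$ and a map $\tau$ into the tiles such that $(\tau(x),\tau(f(x)))\in C_f$ for all $x\in X$ and $f\in\{h,v\}$. For $N=|X|!$, any point of the form $x_0=h^Nv^N(x)$ is fixed by $h^N$ and $v^N$. Hence $(i,j)\mapsto\tau(h^iv^j(x_0))$ is a periodic solution.

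Positive constraints cannot forbid a pattern. They can, however, make the pattern sufficient for consistency, so that only small repairs contain it. Fix a label $U$. Given a positive node expression $\pi$ and a finite set $\Gamma$ of positive expressions, replace each node expression $\varphi\in\Gamma$ by $[\varphi]U$ and let

$$R(\pi,\Gamma)=\{U\}\cup\{\alpha\cup U[\pi]U : \alpha\in\Gamma\}.$$

**Observation 4.** *A data-graph satisfies $R(\pi,\Gamma)$ if and only if all ordered pairs of its nodes are joined by $U$-edges and, in addition, $\pi$ holds at some node or $\Gamma$ is satisfied.*

A consistent data-graph is *clean* if $\pi$ holds at none of its nodes. Clean data-graphs satisfy $\Gamma$. By Lemma 1, their consistent subgraphs are also clean.

### 3.1 Constraints as part of the input

**Theorem 5.** *Suppose that $|\Sigma_e|\geq25$ and $|\Sigma_n|\geq4$. There are a one-node data-graph $G_0$ and a four-node data-graph $H_0$ with the following property. From a domino system $T$ one can compute a set $R_T$ of positive expressions, without Kleene star and mentioning two data values, such that:*

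1. *$H_0$ is a repair of $G_0$ with respect to $R_T$;*
2. *if $T$ has no periodic solution, then $\#(G_0,R_T)=1$;*
3. *if $T$ has a periodic solution, then $\#(G_0,R_T)=\infty$.*

*Proof.* We take $R_T=R(\pi,\Gamma_T)$. The difficulty is that each minimal way of satisfying $\pi$ may contribute a repair, so we can afford only one forbidden pattern. Its nodes must also have different values, since otherwise merging two of them would lead to another repair. We use a single triangle for three purposes: to single out two nodes, to negate node types, and to make relations functional.

*Labels.* There are ten *point types*: a type $o$, and types $f_1,f_2,f_3$ for each $f\in\{h,v,w\}$. The types $o,f_2$ have *side* 0, and the types $f_1,f_3$ have side 1. There are twelve *arrows*:

$$(o,f_1),\quad(f_1,f_2),\quad(f_2,f_3),\quad(f_3,o)\qquad\text{for } f\in\{h,v,w\}.$$

Every arrow joins opposite sides, and two point types are joined by at most one arrow. A *type* is a point type or an arrow. We use the labels $U,\ell_0,\ell_1$, one label $\lambda_t$ for each of the 22 types, and two values $\mathsf{root}$ and $\mathsf{sep}$. Let

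$$E=\bigcap_t\lambda_t,\qquad E^-=\bigcap_t\lambda_t^-,\qquad E_t=\bigcap_{s\neq t}\lambda_s,\qquad P=E[\mathsf{sep}^=]E.$$

When $(x,y)$ satisfies $E$, we write $x\to y$ and speak of a *thick* edge.

*The pattern.* Define

$$\mathrm{fresh}=\mathsf{root}^{\neq}\wedge\mathsf{sep}^{\neq},\qquad \mathrm{loop}_i=\langle\epsilon\cap\ell_i\rangle,$$

$$\theta=\mathrm{fresh}\wedge\langle\epsilon\neq(E\cap P)[\mathrm{fresh}]\rangle,\qquad \pi=\theta\wedge\mathrm{loop}_0\wedge\mathrm{loop}_1.$$

Thus $a$ satisfies $\theta$ when there are thick edges $a\to y\to b$ and $a\to b$, where $y$ has value $\mathsf{sep}$ and $a,b$ have different fresh values.

The data-graph $G_0$ has one node, with value $\mathsf{root}$, and no edges. Fix two fresh values $d_0,d_1$. To obtain $H_0$, add nodes $a,y,b$ with values $d_0,\mathsf{sep},d_1$, the three thick edges above, an $\ell_0$-loop and an $\ell_1$-loop at $a$, and all $U$-edges. Every consistent superset of $G_0$ that is not clean contains a copy of $H_0$.

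*The constraints.* For $i\in\{0,1\}$ let

$$\kappa_i=\theta\wedge\mathrm{loop}_i,\qquad \mathrm{side}_i=\mathrm{loop}_0\wedge\mathrm{loop}_1\wedge\langle\epsilon=U[\kappa_i]\rangle.$$

For a point type $t$ of side $i$, and for an arrow $e$, let

$$\mathrm{is}_t=\mathrm{side}_i\wedge\langle(E_t\cap P)[\kappa_{1-i}]\rangle,\qquad \mathrm{not}_t=\langle\lambda_t[\kappa_{1-i}]\rangle,$$

$$\mathrm{is}_e=\mathsf{sep}^=\wedge\langle(E_e\cap E^-[\mathrm{side}_1]E)[\kappa_0]\rangle,\qquad \mathrm{not}_e=\langle\lambda_e[\kappa_0]\rangle.$$

Let $p_i$ be the $i$th prime. For an arrow $(s,t)$, a letter $f\in\{h,v,w\}$ and a tile $i$, let

$$L_{(s,t)}=[\mathrm{is}_s](E\cap E^-)[\mathrm{is}_t],$$

$$F_f=L_{(o,f_1)}L_{(f_1,f_2)}L_{(f_2,f_3)}L_{(f_3,o)},\qquad \mathrm{tile}_i=\langle\epsilon\cap (F_w)^{p_i}\rangle,$$

where the exponent abbreviates repeated composition. Finally, let

$$\chi=\bigvee_{(i,j)\in C_h,\ (i,l)\in C_v}\big(\mathrm{tile}_i\wedge\langle F_h[\mathrm{tile}_j]\rangle\wedge\langle F_v[\mathrm{tile}_l]\rangle\big).$$

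An empty disjunction stands for $\mathsf{sep}^=\wedge\mathsf{sep}^{\neq}$. The set $\Gamma_T$ consists of the following expressions, for $i\in\{0,1\}$ and every arrow $e=(s,t)$:

$$\langle U[\kappa_0]\neq U[\kappa_1]\rangle,\qquad \epsilon\cup[\mathrm{loop}_i]U\cup U[\mathrm{loop}_i], \tag{1}$$

$$\langle U[\mathrm{is}_o]\rangle,\qquad \mathrm{not}_s\vee\langle L_e\rangle, \tag{2}$$

$$[\mathrm{not}_s]U\cup U[\mathrm{not}_e]\cup E\cup E^-, \tag{3}$$

$$[\mathrm{not}_t]U\cup U[\mathrm{not}_t]\cup\epsilon\cup E[\mathrm{is}_e]E, \tag{4}$$

$$\mathrm{not}_o\vee\big(\langle F_hF_v\cap F_vF_h\rangle\wedge\langle F_w\cap P[\mathrm{side}_1]E^-\rangle\wedge\chi\big). \tag{5}$$

We show that $G_0$ has a clean superset if and only if $T$ has a periodic solution.

$\Longrightarrow$) Let $M$ be a clean superset of $G_0$. A node satisfying $\kappa_i$ has no $\ell_{1-i}$-loop, since otherwise it would satisfy $\pi$. By (1), there is therefore exactly one node $z_i$ satisfying $\kappa_i$, and $z_0,z_1$ have different fresh values. We call them the *kings*.

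A node satisfying $\mathrm{side}_i$ has both loops and the value of $z_i$. Since $\pi$ holds nowhere, we obtain:

> $(\star)$ There are no thick edges $a\to y\to b$ and $a\to b$ such that $a$ satisfies $\mathrm{side}_i$, $y$ has value $\mathsf{sep}$, and $b$ has the value of $z_{1-i}$.

Let $X_t$ be the set of nodes satisfying $\mathrm{is}_t$.

*Claim 1. For every type $t$, no node of $X_t$ satisfies $\mathrm{not}_t$.*

Suppose that $x\in X_t$ satisfies $\mathrm{not}_t$. The two expressions refer to the same king, so together they give a thick edge from $x$ to that king. If $t$ is a point type of side $i$, then $x\to z_{1-i}$ and $x\to y\to z_{1-i}$ for some $y$ with value $\mathsf{sep}$. If $t$ is an arrow, then $a\to x\to z_0$ and $a\to z_0$ for some $a$ satisfying $\mathrm{side}_1$. Both cases contradict $(\star)$.

*Claim 2. For every arrow $e=(s,t)$, the relation $L_e$ is a total function from $X_s$ to $X_t$.*

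Totality follows from (2) and Claim 1. Suppose that $a$ has distinct $L_e$-successors $b,b'$. By (4) and Claim 1, there is $y\in X_e$ with $b\to y\to b'$. By (3) and Claim 1, either $a\to y$ or $y\to a$. In the first case we have $a\to y\to b'$ and $a\to b'$. In the second we have $b\to y\to a$ and $b\to a$. As $s$ and $t$ have opposite sides, both cases contradict $(\star)$.

It follows that $F_h,F_v,F_w$ define maps $h,v,w$ on $X_o$, which is nonempty by (2). By Claim 1, the three conjuncts in (5) hold at every $x\in X_o$.

The first conjunct says that $h$ and $v$ commute. The second gives $x\to y\to b$ and $w(x)\to b$, where $y$ has value $\mathsf{sep}$ and $b$ satisfies $\mathrm{side}_1$. Hence $w(x)\neq x$, by $(\star)$. Consequently $w^{p_i}(x)=x$ holds for at most one tile $i$. By $\chi$ there is such a tile, which we call $\tau(x)$, and $(X_o,h,v,\tau)$ is a finite grid.

$\Longleftarrow$) Let $\tau$ be a periodic solution on $\mathbb Z_N^2$. Put $q=p_1\cdots p_m$ and $X=\mathbb Z_N^2\times\mathbb Z_q$. Let $h$ and $v$ increment the first and second coordinates, respectively, and let

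$$w(i,j,l)=(i,\ j,\ l+q/p_{\tau(i,j)}).$$

These maps are permutations, and the $w$-orbit of $(i,j,l)$ has length $p_{\tau(i,j)}$. For an arrow $e$, let $g_e=f$ if $e=(f_3,o)$, and let $g_e$ be the identity otherwise.

We build a superset $M_N$ of $G_0$. Its new nodes are:

- kings $z_0,z_1$ with values $d_0,d_1$;
- a node $a^*$ with value $d_1$ and a node $y^*$ with value $\mathsf{sep}$;
- a *point* $(t,x)$ with value $d_i$, for each point type $t$ of side $i$ and each $x\in X$;
- a *separator* $(e,x)$ with value $\mathsf{sep}$, for each arrow $e$ and each $x\in X$.

For $e=(s,t)$, put $B_{e,x}=\{(s,x),(t,g_e(x))\}$. For fixed $e$, these pairs are disjoint. The edges of $M_N$ are:

- all $U$-edges;
- an $\ell_i$-loop at every node other than $z_{1-i}$, for $i\in\{0,1\}$;
- edges with all labels $\lambda_s$ from every node to both kings, except that $\lambda_t$ is omitted when the source is a point or separator $(t,x)$;
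- thick edges from the kings and all points to $y^*$, and from $a^*$ to all separators;
- thick edges in both directions between the two members of each $B_{e,x}$;
- thick edges from both members of $B_{e,x}$ to $(e,x)$, and from $(e,x)$ to both members of each $B_{e,x'}$ with $x'\neq x$.

The kings satisfy $\theta$, because $z_i\to y^*\to z_{1-i}$ and $z_i\to z_{1-i}$. Suppose that another node $a$ satisfies $\theta$, with witnesses $y,b$. There are two cases.

- If $a=a^*$, then $y$ is a separator and $b$ is a king. But no separator has a thick edge to a king.
- If $a$ is a point, then $\{a,b\}=B_{e,x}$ for some $e,x$. As $y^*$ has no thick edge to a point, $y$ is a separator. Its arrow joins the types of $a$ and $b$, so that arrow is $e$. Now $a\to y$ forces $y=(e,x)$, whereas $y\to b$ forces $y\neq(e,x)$.

Thus $\kappa_i$ holds exactly at $z_i$, the expression $\pi$ holds nowhere, and (1) is satisfied. This is all that the proof of Claim 1 used, so Claim 1 applies to $M_N$.

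Each node $(t,x)$ satisfies $\mathrm{is}_t$, as witnessed by $y^*$ for points and by $a^*$ for separators. Every node outside $\{t\}\times X$ satisfies $\mathrm{not}_t$. Hence $X_t=\{t\}\times X$, and for $e=(s,t)$ the relation $L_e$ maps $(s,x)$ to $(t,g_e(x))$. This gives (2). The last item in the list of edges gives (3) and (4).

On $X_o$, the expression $F_f$ acts as $f$, which gives the first and third conjuncts of (5). For the second, take $e=(o,h_1)$. Since $w(x)\neq x$, we have

$$(o,x)\to(e,x)\to(h_1,w(x))\quad\text{and}\quad(o,w(x))\to(h_1,w(x)).$$

Therefore $M_N$ is clean.

*Counting the repairs.* A clean superset of $G_0$ has at least three nodes with fresh values: the two kings and a member of $X_o$. So no consistent superset of $G_0$ inside $H_0$ is clean. Each of them contains a copy of $H_0$, and hence equals $H_0$. This proves item 1.

If $T$ has no periodic solution, then every consistent superset contains a copy of $H_0$, which proves item 2.

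If $T$ has a periodic solution, choose a repair inside $M_N$. It is clean, so its set $X_o$ is nonempty and its $F_h$ is a total function on that set. By Lemma 1, this function is a restriction of $F_h$ in $M_N$, whose orbits have length $N$. The repair thus has at least $N$ nodes. As $N$ can be arbitrarily large, item 3 follows. ∎

**Corollary 6.** *Over the alphabets of Theorem 5, $k$-SUPERSET-REPAIRS is undecidable for every fixed $k\geq2$, even for $G=G_0$. No computable function of $R$ bounds the size of a smallest repair of $G_0$ inequivalent to $H_0$, when one exists.*

*Proof.* The first statement is immediate. A computable bound would let us distinguish items 2 and 3 of Theorem 5 by exhaustive search. ∎

For finite $\Sigma_n$, the case $k=1$ is in polynomial time (Abriola et al., 2023a), so the threshold is exact. If values may not be renamed, the construction has one more repair.

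**Corollary 7.** *Over the alphabets of Theorem 5, count repairs only up to renaming of new nodes. Given a star-free set $R$ of positive expressions, it is undecidable whether $G_0$ has exactly two repairs or infinitely many.*

*Proof.* Replace $\mathrm{fresh}$ by $d_0^=\vee d_1^=$. The proof is unchanged, reading "fresh value" as "$d_0$ or $d_1$". The repairs that are not clean are now $H_0$ and the result of exchanging $d_0$ and $d_1$ in $H_0$. ∎

### 3.2 Fixed constraints

We next show that $R$ cannot be fixed in Corollary 6. Merging nodes does not help here, because it may create a copy of a repair that we already have. Instead, we transfer a solution from one database to another without increasing its number of new nodes.

**Theorem 8.** *For every set $R$ of positive expressions and every $k$, there are a constant $c_k$ and a polynomial-time algorithm that, given $G$, outputs $\min(k,\#(G,R))$ pairwise inequivalent repairs, each with at most $c_k$ new nodes.*

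*Proof.* Fix $R$ and numbers $j,c$. An *instance* is a data-graph $G$ together with supersets $H_1,\dots,H_j$, each with at most $c$ new nodes. A *solution* is a consistent superset of $G$ containing no copy of any $H_i$. Its *cost* is its number of new nodes.

*Claim. The least cost of a solution is bounded over all instances that have one.*

Suppose otherwise, and take an infinite sequence of instances whose least costs strictly increase. For each instance, fix a solution $M$ of least cost and number the new nodes of each $H_i$. If $H_i$ has an edge between nodes of $G$ that is absent from $M$, choose one such edge and call it the *blocking edge* of $H_i$.

A *class* of $G$ is a nonempty set consisting of all nodes of $G$ with a given value. It is *anonymous* if that value is outside $\Sigma_n^R$. There are two *kinds* of classes: singletons and larger classes. The *color* of $x\in V_G$ records:

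- the kind of its class, and its value if that lies in $\Sigma_n^R$;
- for each $i$, whether $x$ is the source, and whether it is the target, of the blocking edge of $H_i$;
- for each $i$ and each new node $u$ of $H_i$, the labels of the edges of $H_i$ between $x$ and $u$ in each direction, and whether $x$ and $u$ have the same value.

The *signature* of an instance records:

- for each $i$, the label of the blocking edge, or that there is none;
- for each $i$, the number of new nodes of $H_i$, the edges among them, the equalities among their values, which of these values are fresh, and which equal each member of $\Sigma_n^R$;
- the set of colors that occur in $G$;
- the number of anonymous classes of each kind, counted up to 2;
- if $\Sigma_n$ is finite, the exact number of classes.

There are finitely many colors and signatures. Passing to a subsequence, we may assume that all instances have the same signature.

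Describe each class by the vector that counts its nodes of each color. By Higman's lemma (Higman, 1952), every infinite sequence of finite lists of vectors in $\mathbb N^d$ contains a list that maps injectively into a later one, with each vector sent to one that is componentwise at least as large. We thus obtain an instance $(G,H_1,\dots,H_j)$ with chosen solution $M$, a later instance $(G',H'_1,\dots,H'_j)$, and a color-preserving injection $\iota:V_G\to V_{G'}$ such that

$$D_G(x)=D_G(y)\iff D_{G'}(\iota x)=D_{G'}(\iota y).$$

In particular, $\iota$ maps the blocking edge of each $H_i$ to that of $H'_i$. We build a solution $M'$ of the later instance with the same cost as $M$, which is a contradiction.

*Construction of $M'$.* Let $W=V_M\setminus V_G$, taken disjoint from $V_{G'}$. Choose an injective map $\sigma$ on values that fixes $\Sigma_n^R$, sends $D_G(x)$ to $D_{G'}(\iota x)$, and sends the fresh values of $M$ to values that are fresh for $G'$. When $\Sigma_n$ is finite, the signature ensures that there are enough of these.

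The nodes of $M'$ are $V_{G'}\cup W$, and each $u\in W$ has value $\sigma(D_M(u))$. Let $\phi$ extend $\iota$ by the identity on $W$. Call the nodes outside its image *extra*. The edges of $M'$ are:

- all possible edges between nodes of $G'$, except the blocking edges;
- the $\phi$-images of the edges of $M$ that have an endpoint in $W$;
- all possible edges between $W$ and the extra nodes, in both directions.

The blocking edges of the later instance are absent from $G'$, so $M'$ is a superset of $G'$. The map $\phi:M\to M'$ is a homomorphism. Every extra node has all possible edges to and from every node, including itself.

*$M'$ contains no copy of $H'_i$.* This is clear if $H'_i$ has a blocking edge. Otherwise, suppose that a copy of $H'_i$ uses the nodes $u_1,\dots,u_r\in W$. We check that the same nodes form a copy of $H_i$ in $M$.

The edges of $H_i$ within $V_G$ are in $M$, as $H_i$ has no blocking edge. The required edges among $u_1,\dots,u_r$ are present because the signatures agree. Those between $u_l$ and $x\in V_G$ are present because $x$ and $\iota x$ have the same color.

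If the $l$th new node of $H_i$ has a value $d$ that is not fresh, then the $l$th new node of $H'_i$ has value $\sigma(d)$, so $D_M(u_l)=d$. If its value is fresh, then $\sigma(D_M(u_l))$ is fresh for $G'$, so $D_M(u_l)$ is fresh for $G$. The equalities among these values agree by the signature. Thus $M$ contains a copy of $H_i$, which is impossible.

*$M'$ is consistent.* If there are no extra nodes, then $\phi$ is onto and Lemma 1 applies. Otherwise $G$ is nonempty, since it has the same colors as $G'$, and so $M'$ has at least two nodes. It then suffices to put any two distinct nodes in the image of a homomorphism from $M$. We can reach an extra node $p$ by modifying $\phi$ in one of two ways.

(a) Suppose that the class of $p$ contains $\iota(C)$ for a class $C$ of $G$. Then $|C|\geq2$, because colors record kinds. Redirect one node of $C$ to $p$.

(b) Suppose that the class of $p$ is disjoint from $\iota(V_G)$. It is anonymous, since the same colors occur in $G$ and $G'$. Its value therefore does not occur in the image of $\phi$. Moreover, $G$ has at least two anonymous classes of the same kind. Otherwise $G$ and $G'$ would have equally many, and $\iota$ would meet all those of $G'$. Choose one such class of $G$, and redirect to $p$ all nodes of $M$ that have its value.

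Now let $p\neq p'$ be nodes of $M'$. If both fall under (b) and lie in the same class, choose an anonymous class of $G$ with at least two nodes. Redirect one of its nodes to $p$, and all other nodes of $M$ with its value to $p'$.

In every other case, apply (a) or (b) separately to each of $p,p'$ that is extra. There are at least two nodes to choose from in (a), and at least two classes in (b). We can therefore redirect disjoint sets of nodes and leave any $\phi$-preimages of $p,p'$ untouched.

The resulting map has $p$ and $p'$ in its image. It preserves edges, because extra nodes have all possible edges. It acts on values by an injection fixing $\Sigma_n^R$. So it is a homomorphism, and the Claim follows.

By Observation 3 and induction on $k$, the Claim gives a constant $c_k$ such that every $G$ has $\min(k,\#(G,R))$ inequivalent repairs with at most $c_k$ new nodes each.

*The algorithm.* Suppose that we have listed fewer than $k$ such repairs and want another. Take a set $Z$ of $c_k$ potential new nodes. Try every assignment of values to $Z$ that uses values of $G$, values of $R$, and a fixed set of $c_k$ fresh values (all fresh values, if there are fewer). There are polynomially many assignments.

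Let $\Omega$ consist of $Z$ and all possible edges on $V_G\cup Z$ that are absent from $G$. Call $S\subseteq\Omega$ *sufficient* if, for some $Z'\subseteq Z\cap S$, we obtain a consistent data-graph by adding to $G$ the nodes $Z'$ and the edges of $S$ within $V_G\cup Z'$. Sufficiency can be tested in polynomial time, and it is monotone by Lemma 1. The minimal sufficient sets correspond exactly to the repairs whose new nodes lie in $Z$.

At most $k\cdot c_k!$ of these sets come from copies of listed repairs, and we can compute them. Another minimal sufficient set exists if and only if we can select one element of each so that $\Omega$ remains sufficient without the selected elements. We try the polynomially many selections and, on success, minimize greedily. The algorithm stops when it has $k$ repairs or all attempts fail. ∎

By Corollary 6, neither $c_2$ nor the algorithm for $k=2$ can be computed from $R$. The requirement that $k$ be bounded is also necessary.

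**Theorem 9.** *Suppose that $|\Sigma_e|\geq8$ and $|\Sigma_n|\geq3$. There is a fixed set $R$ of positive expressions such that, for every unbounded computable function $k:\mathbb N\to\mathbb N$, it is undecidable whether a given $G$ satisfies $\#(G,R)\geq k(|V_G|)$.*

*Proof.* We use the values $\mathsf{tile},\mathsf{cell},\mathsf{pad}$ and the labels $U,\mathit{ne},s,t,h,v,b_h,b_v$. For $f\in\{h,v\}$, let

$$S=[\mathsf{tile}^=]s[\mathsf{tile}^=],\qquad A_f=[\mathsf{cell}^=]f[\mathsf{cell}^=],\qquad Q=[\mathsf{cell}^=]t[\mathsf{tile}^=].$$

Take $R=R(\pi,\Gamma)$, where

$$\pi=\bigvee_{\alpha\in\{S,A_h,A_v\}}\langle\alpha\,\mathit{ne}\cap\alpha\rangle\ \vee\bigvee_{f\in\{h,v\}}\langle Q\,b_f\cap A_fQ\rangle$$

and $\Gamma$ consists of

$$\epsilon\cup\mathit{ne},\qquad[\mathsf{tile}^{\neq}]U\cup U[\mathsf{tile}^{\neq}]\cup S^*,\qquad\langle U[\mathsf{cell}^=]\rangle,$$

$$\mathsf{cell}^{\neq}\vee\big(\langle Q\rangle\wedge\langle A_hA_v\cap A_vA_h\rangle\big).$$

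Let $T$ be a domino system with $m$ tiles, and let $n\geq m$. The data-graph $G_{T,n}$ has nodes $1,\dots,m$ with value $\mathsf{tile}$, which form a directed $s$-cycle, and $n-m$ isolated nodes with value $\mathsf{pad}$. It has a $b_f$-edge from tile $i$ to tile $j$ exactly when $(i,j)\notin C_f$. We show that it has a clean superset if and only if $T$ has a periodic solution.

$\Longrightarrow$) In a clean superset, distinct nodes are joined by $\mathit{ne}$-edges. Since $\pi$ fails everywhere, $S,A_h,A_v$ are partial functions. Every node with value $\mathsf{tile}$ is $S$-reachable from node 1, so it is one of $1,\dots,m$.

The set of nodes with value $\mathsf{cell}$ is nonempty, and $A_h,A_v$ are total commuting maps on it. Choose a $Q$-successor $\tau(x)$ of each such node $x$. If $(\tau(x),\tau(A_f(x)))\notin C_f$, then $x$ satisfies $\pi$. Hence we have a finite grid.

$\Longleftarrow$) Given a solution $\tau$ on $\mathbb Z_N^2$, add the elements of $\mathbb Z_N^2$ as nodes with value $\mathsf{cell}$. Add the $h$-edges and $v$-edges of the torus, a $t$-edge from each cell $x$ to $\tau(x)$, all $U$-edges, and $\mathit{ne}$-edges between all distinct nodes. The result is clean. A repair inside it is also clean, so it contains a cell and is closed under both shifts. It therefore has $N^2$ new nodes. As $N$ can be arbitrarily large, $\#(G_{T,n},R)=\infty$.

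By minimality, a repair that is not clean consists of $G_{T,n}$, one match of one of the five disjuncts of $\pi$, and all $U$-edges. A match has at most four nodes. Each is a tile or a new node, and its value is prescribed by the disjunct. Hence, if $T$ has no periodic solution, then $\#(G_{T,n},R)\leq5(m+4)^4$ for every $n$.

Search for an $n\geq m$ with $k(n)>5(m+4)^4$. Then $T$ has a periodic solution if and only if $\#(G_{T,n},R)\geq k(n)$. ∎

In this reduction, node 1 satisfies $\langle U[\pi]\rangle$ in every repair exactly when $T$ has no periodic solution. This yields a lower bound for consistent query answering.

**Corollary 10.** *Over the alphabets of Theorem 9, there are a fixed set of positive constraints and a fixed positive, star-free node expression $\varphi$ such that it is undecidable whether a given node of a given data-graph satisfies $\varphi$ in every repair.*

### 3.3 Node constraints

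Both reductions impose conditions on all pairs of nodes. Over finitely many data values, this cannot be avoided.

We use the decidability of finite satisfiability for guarded negation fixpoint logic (Bárány, ten Cate, & Segoufin, 2015). This logic contains every sentence built from relational atoms and equalities using $\wedge$, $\vee$, $\exists$, negation of formulas with at most one free variable, and least fixpoints

$$[\mathrm{lfp}_{X,x,y}\ g(x,y)\wedge\psi(X,x,y)].$$

Here $g$ is a relation symbol, $X$ occurs positively, and $\psi$ has no free first-order variables besides $x,y$.

**Theorem 11.** *Let $\Sigma_n$ be finite. There is an algorithm that, given $G$ and a set $R$ of positive node expressions, lists one repair from each equivalence class and halts if $\#(G,R)$ is finite. In particular, for such constraints, $k$-SUPERSET-REPAIRS is decidable even with $k$ in the input.*

*Proof.* For $c=0,1,2,\dots$, compute the finite list $\mathcal L_c$ of repairs with at most $c$ new nodes, up to renaming of new nodes only. Output a representative of each class not seen before. Then test whether some consistent superset of $G$ contains no member of $\mathcal L_c$, under any naming of its new nodes, and halt if there is none. It remains to carry out this test.

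Use a binary symbol for each label, a unary symbol for each value, a unary symbol $N_x$ for each $x\in V_G$, and an auxiliary binary symbol $g$. Translate expressions according to their semantics, writing comparisons as finite disjunctions over values. Translate $\alpha^*$ as

$$x=y\ \vee\ \big[\mathrm{lfp}_{X,x,y}\ g(x,y)\wedge\big(\alpha(x,y)\vee\exists z\,(X(x,z)\wedge X(z,y))\big)\big](x,y).$$

By positivity, the translation of an expression implies that expression. The two are equivalent when $g$ holds of all pairs.

For $H\in\mathcal L_c$, define a Boolean conjunctive query $q_H$. It has one variable for each new node of $H$, required to have that node's value. For each occurrence of a node $x\in V_G$ as an endpoint of an edge of $H$, it has a separate variable, required to lie in $N_x$. It has one binary atom for each edge of $H$.

Let $\Phi$ state that:

- every element has exactly one value and lies in at most one $N_x$;
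- the elements of $N_x$ have value $D_G(x)$;
- one can choose an element of each $N_x$ so that the edges of $G$ are present;
- every element satisfies the translations of the expressions in $R$;
- no $q_H$ with $H\in\mathcal L_c$ holds.

This sentence belongs to the logic above. We show that the required superset exists if and only if $\Phi$ has a finite model.

$\Longrightarrow$) In such a superset, interpret $N_x$ as $\{x\}$ and $g$ as the full relation. A match of $q_H$ would be a homomorphism from $H$ fixing $G$. By Lemma 1, its image would be a consistent superset with at most $c$ new nodes, and so would contain a member of $\mathcal L_c$. Hence $\Phi$ holds.

$\Longleftarrow$) A finite model of $\Phi$, viewed as a data-graph, satisfies $R$. Contract each $N_x$ to the node $x$. By Lemma 1, this gives a consistent superset of $G$. If it contained some $H\in\mathcal L_c$, then the new nodes of $H$ would be uncontracted elements. Lifting each edge of $H$ separately would give a match of $q_H$, a contradiction. ∎

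## 4 Related Work

The closest results are those of Abriola et al. (2023a), who treat $k=1$. Their undecidability proofs use negation, and they leave consistent query answering for future work. Abriola, Cifuentes, Pardal, and Pin (2023b) show that the existence of a superset repair within a given weight bound is NP-complete for fixed positive node expressions. Pardal, Cifuentes, Pin, Martínez, and Abriola (2024) classify query answering over preferred subset repairs, where every repair lies inside the input. Barceló and Fontaine (2017) prove that query answering over superset repairs is undecidable under word constraints. Those constraints are implications between paths, whereas Corollary 10 needs only positive constraints.

In description logics, Di Stefano, Manière, Ortiz, and Šimkus (2025) show that concept satisfiability in minimal models is undecidable for $\mathcal{EL}$. One step of their proof makes every faulty model contain a fixed small model, and Observation 4 serves the same purpose. Their problem asks for a minimal model with a prescribed property, under concept inclusions. Theorem 5 asks only whether another minimal model exists, under constraints that are preserved by adding edges and by merging nodes with equal values.

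Two universal quantifiers followed by an existential one, together with equality, are a classical source of undecidability (Goldfarb, 1984). The term *king* comes from two-variable logic (Grädel, Kolaitis, & Vardi, 1997). What is specific to Theorem 5 is that all negative information comes from one triangle whose nodes have different values.

Finding a further solution is a standard problem for NP search tasks (Yato & Seta, 2003). Creignou, Kröll, Pichler, Skritek, and Vollmer (2019) study hard enumeration problems, including the enumeration of relational repairs. Comer and Tannen (2026) derive polynomial data complexity for missing-answer repairs from constant bounds on their size. Well-quasi-orders as a source of nonconstructive polynomial-time algorithms go back at least to Fellows and Langston (1988). The last step in the proof of Theorem 8 is the usual transversal method for listing the minimal sets of a monotone property (Gunopulos et al., 2003).

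## 5 Conclusions

Table 1 shows how far the tractability of positive superset repairs extends. When the constraints are part of the input, it stops at the first repair. When they are fixed, it reaches every constant number of repairs, and in general no unbounded computable number.

| Positive constraints | $k=1$ (Abriola et al., 2023a) | Fixed $k\geq2$ | $k$ in the input |
|---|---|---|---|
| $R$ fixed | PTime | PTime (Th. 8) | Undecidable for some $R$ (Th. 9) |
| $R$ in the input, $\Sigma_n$ finite | PTime | Undecidable (Th. 5) | Undecidable (Th. 5) |
| Node expressions in the input, $\Sigma_n$ finite | PTime | Decidable (Th. 11) | Decidable (Th. 11) |

*Table 1: Deciding whether there are at least $k$ inequivalent superset repairs. The lower bounds hold with 25 edge labels and 4 data values.*

We have not settled the case $k=2$, with $R$ in the input, when data values may not be renamed: Corollary 7 starts at $k=3$. We also leave open the exact complexity for node expressions, and whether Theorem 11 extends to infinitely many data values.

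## Appendix

*Proof of Lemma 1.* Let $\phi:H\to H'$ be a homomorphism with value map $\sigma$. We use simultaneous induction on path and node expressions.

The expressions $\epsilon$, $\_$, $a$ and $a^-$ are preserved because $\phi$ is a function that preserves labeled edges. The tests $d^=$ and $d^{\neq}$ are preserved because $\sigma$ is injective and fixes $d$. The cases of $[\varphi]$, $\cup$, $\cap$, $\vee$ and $\wedge$ follow directly from the induction hypothesis. For composition, $\alpha^*$, $\alpha^{n,m}$ and $\langle\alpha\rangle$, apply $\phi$ to the witnessing nodes. The same works for the two comparisons, since $\sigma$ preserves both equality and inequality of values.

For the second statement, write a pair of nodes of $H'$ as $(\phi x,\phi y)$ for a suitable $\phi$. The path constraints hold at $(x,y)$ and the node constraints hold at $x$, so they hold at the images. ∎
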